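# No Schedule Beats First Order: Lower Bounds for Memoryless Flow and Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Memoryless samplers* keep one vector and evaluate the score once per step. They include DDIM, DDPM and Euler's method under every interpolation schedule. On Gaussian data, well-chosen coefficients make their error exponentially small in the number of steps $N$. Existing lower bounds on the convergence order fix the update rule and use Gaussian data, so they leave open whether coefficient design can beat the rate $\sqrt d/N$ in general. We prove that for deterministic samplers it cannot. For one explicit, well-conditioned, log-concave target, every sampler with invertible steps has Wasserstein error at least $c\sqrt d/N$, even with exact scores and coefficients tuned to each sample. This matches the upper bound. For arbitrary fixed real coefficients, the worst-case bound loses only a factor $\sqrt{\log N}$. The proof finds a quantity whose law is the same under noise and data, but which the steps can only decrease. Finally, we show that arbitrary stochastic memoryless samplers need order $\sqrt{d/\log(d/\varepsilon)}$ steps when the score has $L^2$ error $\varepsilon$, even on a known Gaussian.

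## 1 Background

Flow and diffusion models generate a sample from a density $\rho$ on $\mathbb R^d$ by numerically integrating a differential equation that starts from Gaussian noise. Each step requires a pass through a large network, so the number of steps determines the cost.

One way to save steps is to keep the simplest solver and redesign its coefficients: the noise levels, the scaling of space, the step sizes and the injected noise. We ask how much this can achieve. We first define a class of samplers containing all such designs.

### 1.1 Memoryless samplers

Let $X\sim\rho$ be centered, and let $Z,Z_1,Z_2,\ldots$ be independent standard Gaussian vectors, independent of $X$. For $\sigma\ge0$, let $s_\sigma$ be the score of $X+\sigma Z$, and let $D_\sigma(x)=x+\sigma^2s_\sigma(x)$ be the denoiser.

**Definition 1.1 (memoryless sampler).** An $N$-step *memoryless sampler* outputs $\hat X=x_N$, where
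$$x_0=c_0Z,\qquad x_k=a_kx_{k-1}+b_k\,s_{\sigma_k}(\lambda_kx_{k-1})+c_kZ_k,\tag{1}$$
with $a_k,b_k,c_k,\lambda_k\in\mathbb R$ and $\sigma_k\ge0$. We write $\hat\rho$ for the law of $\hat X$.

- The coefficients are *fixed* if they are numbers. They are *adaptive* if those of step $k\ge1$ may depend on $Z,Z_1,\ldots,Z_{k-1}$ and on independent auxiliary randomness.
- The sampler is *deterministic* if $c_1=\dots=c_N=0$.
- A deterministic sampler is *invertible* if $c_0\ne0$ and every realized tuple of coefficients makes $x\mapsto a_kx+b_ks_{\sigma_k}(\lambda_kx)$ injective.

We do not require the noise levels to be monotone or the steps to be small.

**Example 1.2 (arbitrary schedules).** The interpolant $I_t=\alpha_tZ+\beta_tX$ with diffusion scale $\gamma_t\ge0$ has drift
$$\frac{\dot\beta_t}{\beta_t}x+\Big(\alpha_t^2\frac{\dot\beta_t}{\beta_t}-\alpha_t\dot\alpha_t+\gamma_t\Big)\frac1{\beta_t}\,s_{\alpha_t/\beta_t}\Big(\frac x{\beta_t}\Big)\tag{2}$$
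when $\beta_t>0$ (Albergo et al., 2025; Damsholt et al., 2026). When $\beta_t=0<\alpha_t$, the drift is a multiple of $x$. Thus the Euler(–Maruyama) method is memoryless for every schedule, grid and diffusion scale. So are DDIM and DDPM (Song et al., 2021; Ho et al., 2020).

An Euler step is injective if the step size times the Lipschitz constant of the velocity is below one. For $\sigma,\lambda>0$, every nonzero nonnegative combination of $x$ and $D_\sigma(\lambda x)$ is also injective, because $\nabla D_\sigma$ is positive definite. This covers DDIM on every grid.

**Definition 1.3 (well-conditioned targets).** The class $\mathcal C_d$ consists of the centered densities proportional to $e^{-|x|^2/2+g(x)}$ with $g\in C^2(\mathbb R^d)$ and $\|\nabla^2g\|_{\rm op}\le1/3$.

These targets are strongly log-concave with condition number at most two. Throughout, $c,C>0$ are absolute constants, which we do not optimize.

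## 2 Contributions

1. In Theorem 6.1 we give one target in $\mathcal C_d$ on which every invertible sampler has $W_2$ error $\Omega(\sqrt d/N)$ and total variation error $\Omega(\min\{1,\sqrt d/N\})$. The coefficients may be adaptive and may depend on the target. Proposition 4.1 gives the matching $W_2$ upper bound.
2. In Theorem 6.2 we allow arbitrary fixed real coefficients, at the cost of a factor $\sqrt{\log N}$. Hence the best worst-case order of a deterministic memoryless sampler is exactly one.
3. In Theorem 7.1 we also allow injected noise and arbitrary adaptive coefficients. We prove that nearly $\sqrt d$ steps are necessary when the score has polynomially small error.
4. In Section 8 we show that these bounds are due to the lack of memory, since they fail on the same targets once a second vector is stored.

## 3 Related work

Coefficient design includes optimized grids (Karras et al., 2022; Sabour et al., 2024), learned transformations of scale and time (Shaul et al., 2024), and schedules derived from regularity or Gaussian calculations (Chen et al., 2025; Hurault et al., 2026; Becker et al., 2026). Stéphanovitch (2026) proves Wasserstein rates of $\sqrt d/N$, up to logarithms, for Euler-type samplers. Jiao, Zhou and Li (2025) prove a corresponding rate for DDPM with Lipschitz scores.

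The closest lower bounds are those of Jiao, Li, Cai and Li (2025) and Jiao et al. (2026) on the convergence order of DDIM. They fix the update rule and use an isotropic Gaussian target. Such a target cannot give a bound that survives coefficient design. Variance-preserving schedules have zero velocity on standard Gaussian data (Damsholt et al., 2026), and Proposition 4.2 treats all Gaussians in $\mathcal C_d$ at once. To our knowledge, no earlier order bound holds for all the coefficients in (1).

Xun and Price (2026) prove query lower bounds for general algorithms that are given an approximate score of an unknown target. Theorem 7.1 shares their idea of altering the score outside a thin typical set. Our target, however, is a known Gaussian that is easy to sample with memory.

In numerical analysis, it is classical that Euler's method fails to preserve quadratic invariants, and that composing real Euler steps of one vector field does not raise their order (Hairer et al., 2006). This does not answer our question, because each step of (1) chooses from a whole family of fields and only the law of the output is tested. Our Lemma 5.4 is a finite-difference relative of Laguerre's inequality for real-rooted polynomials.

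## 4 What schedules can achieve

We begin with two upper bounds. All proofs are in Appendix A.

**Proposition 4.1 (first order).** For every $\rho\in\mathcal C_d$, Euler's method with $\beta_t=t$, $\alpha_t=\sqrt{1-t^2}$, $\gamma_t=0$ and $N$ equal steps is invertible and satisfies $W_2(\hat\rho,\rho)\le4\sqrt d/N$.

The second bound is the classical Padé approximation of the square root, written as a sampler.

**Proposition 4.2 (Gaussian data).** For each $N$, one invertible sampler with fixed coefficients satisfies $W_2(\hat\rho,\rho)\le90^{-N}\sqrt d$ for every Gaussian $\rho\in\mathcal C_d$.

Coefficient design can therefore change the rate completely, and a lower bound with exact scores must use non-Gaussian data.

## 5 A quantity that steps can only decrease

Our targets are built from Gaussian densities multiplied by a positive quadratic.

**Definition 5.1 (hard targets).** For an integer $n\ge0$, define on $\mathbb R^{9+n}$
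$$A=\operatorname{diag}(I_3,\,2I_3,\,3I_3,\,n^{-1}I_n),\qquad q(x)=x^\top Ax,$$
omitting the last entry if $n=0$. For $0\le\theta\le1/18$, let
$$\pi_{\theta,n}(x)\propto(1+\theta q(x))\,e^{-|x|^2/2}.$$
For $d\ge9+n$, let $\rho_{\theta,n}$ be the product of $L=\lfloor d/(9+n)\rfloor$ copies of $\pi_{\theta,n}$, called *blocks*, and a standard Gaussian on the remaining coordinates.

The $n$ extra coordinates are needed only for Theorem 6.2. Note that $\operatorname{tr}A\le19$.

**Lemma 5.2 (form of a step).** We have $\rho_{\theta,n}\in\mathcal C_d$. With $t=1/(1+\sigma^2)$, the map $x\mapsto ax+bs_\sigma(\lambda x)$ acts on each block as $x\mapsto(\kappa I+\zeta(x)A)x$, where
$$\kappa=a-b\lambda t,\qquad\zeta(x)=\frac{2\theta b\lambda t^2}{1+\theta(1-t)\operatorname{tr}A+\theta\lambda^2t^2q(x)}.$$

The three $\mathbb R^3$ components of a block are thus multiplied by $\kappa+\zeta$, $\kappa+2\zeta$ and $\kappa+3\zeta$. These form an arithmetic progression at every noise level. We call the step *coherent* at $x$ if they are nonzero and have the same sign.

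Let $r_1,r_2,r_3$ be the norms of the three components, and define
$$S=\log\frac{r_3}{r_1},\qquad J=\log\frac{r_1r_3}{r_2^2},\qquad U=\tanh S,\qquad V=\tanh\frac J2.$$
If some $r_i$ vanishes, set $U=V=0$. All four functions are invariant under nonzero rescaling. The next lemma says that a good sampler must change the law of $U$ and preserve the law of $V$.

**Lemma 5.3 (conservation).** On one block, let $X\sim\pi_{\theta,n}$. Then $V(X)$ and $V(Z)$ have the same law, and
$$\mathbb EU(Z)=0,\qquad\mathbb EU(X)=\frac{3\theta}{2(1+\theta\operatorname{tr}A)},\qquad\mathbb E\frac1{1-V(Z)^2}\le2.$$
In particular, $\mathbb EU(X)\ge1/25$ when $\theta=1/18$.

Coherent steps cannot do both. Up to a common factor, their multipliers are $1-\eta$, $1$ and $1+\eta$, where $\eta=\zeta/(\kappa+2\zeta)\in(-1,1)$. They therefore multiply $e^J$ by $1-\eta^2$, whatever the sign of $\eta$.

**Lemma 5.4 (dissipation).** Let $z$ be a block with $r_1r_2r_3>0$, and let $y$ be obtained from a nonzero multiple of $z$ by $N$ coherent steps. Then
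$$V(z)-V(y)\ge\frac{(1-V(z)^2)\,(U(y)-U(z))^2}{24N}.$$

## 6 Lower bounds for deterministic sampling

Lemma 5.4 holds path by path, so it does not matter how the coefficients were chosen.

**Theorem 6.1 (tuned coefficients).** Let $d\ge9$, $N\ge1$ and $\rho=\rho_{1/18,\,0}$. Every invertible $N$-step memoryless sampler, with fixed or adaptive coefficients, satisfies
$$W_2(\hat\rho,\rho)\ge c\,\frac{\sqrt d}N,\qquad\operatorname{TV}(\hat\rho,\rho)\ge c\min\Big\{1,\frac{\sqrt d}N\Big\}.$$

To remove invertibility, we choose $\theta$ in response to the sampler. A sampler with large coefficients already dissipates too much at a small $\theta$, where its steps are still coherent with high probability.

**Theorem 6.2 (arbitrary coefficients).** Let $N\ge2$ and $d\ge C\log N$. For every deterministic $N$-step memoryless sampler with fixed real coefficients, there is a $\rho\in\mathcal C_d$ such that
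$$W_2(\hat\rho,\rho)\ge\frac{c\sqrt d}{N\sqrt{\log N}},\qquad\operatorname{TV}(\hat\rho,\rho)\ge c\min\Big\{1,\frac{\sqrt d}{N\sqrt{\log N}}\Big\}.$$

Taking $d$ of order $\log N$ rules out every guarantee of the form $\operatorname{poly}(d)N^{-p}$ with $p>1$ on $\mathcal C_d$. This holds even if the schedule is redesigned for each $N$ and $d$.

**Remark 6.3.** One cannot allow both adaptivity and non-invertible steps. When $d=9$, two such steps can apply $P(A)$ for any real-rooted quadratic $P$. A quadratic with alternating signs at $1,2,3$ is real-rooted, so the three radii can be set to those of an independent sample from $\rho$. The output is then exact.

## 7 A lower bound for stochastic sampling

Injected noise can increase $J$, so Lemma 5.4 no longer applies. We still obtain a bound in the usual model where the score is accurate in $L^2$.

**Theorem 7.1 (injected noise).** Let $d$ be a multiple of three and let $0<\varepsilon<1$. There are a Gaussian $\rho\in\mathcal C_d$ and an estimate $\hat s$ with
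$$\sup_{\sigma\ge0}\ (1+\sigma^2)^2\,\mathbb E\big|(\hat s_\sigma-s_\sigma)(X+\sigma Z)\big|^2\le\varepsilon^2$$
for which the following holds. If $1\le N\le c\sqrt{d/\log(d/\varepsilon)}$, then every $N$-step memoryless sampler run with $\hat s$, with arbitrary adaptive coefficients, satisfies
$$\operatorname{TV}(\hat\rho,\rho)\ge\frac45,\qquad W_2(\hat\rho,\rho)\ge c\,\frac{\sqrt d}N.$$

## 8 Sampling with a second vector

A *two-vector sampler* stores two vectors. At each step it updates one of them by a linear combination of both and one score evaluation. The following result combines coupled updates, as in Wallace et al. (2023), with the composition method of Suzuki (1990).

**Proposition 8.1 (any order).** For each integer $p\ge1$, there are deterministic two-vector samplers with fixed coefficients and at most $N$ evaluations such that $W_2(\hat\rho,\rho)\le C_p\sqrt d/N^p$ for the target of Theorem 6.1.

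The instance of Theorem 7.1 also becomes easy. As noted after its proof, two evaluations of $\hat s$ then give an exact sample with high probability.

## 9 Discussion

For deterministic memoryless samplers, schedule design can improve constants but not the worst-case order. Gaussian calculations hide this limit, since they predict exponential convergence. Our constants are small, so the results concern rates and do not rule out useful gains at a given budget.

Two gaps remain. We do not know whether the factor $\sqrt{\log N}$ in Theorem 6.2 is necessary. We also have no order barrier for stochastic samplers with exact scores: Theorem 7.1 uses a small score error and covers only $N$ up to about $\sqrt d$.

## A Proofs

### Proof of Proposition 4.1

Put $u=1-t^2$ and $G(u,y)=\log\mathbb Ee^{g(y+\sqrt uZ)}$. The density of $I_t$ is proportional to $e^{-|x|^2/2+G(u,tx)}$, so (2) gives the velocity
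$$v(t,x)=(\nabla G)(u,tx).\tag{3}$$
Let $\nu_{u,y}(z)\propto e^{g(z)-|z-y|^2/(2u)}$. Then $\nu_{u,tx}$ is the law of $X$ given $I_t=x$. Differentiating under the integral gives
$$\nabla G=\mathbb E_\nu\nabla g,\qquad\nabla^2G=\frac1u\operatorname{Cov}_\nu(\nabla g,z),\qquad\partial_u\nabla G=\operatorname{Cov}_\nu\Big(\nabla g,\frac{|z-y|^2}{2u^2}\Big).$$
The measure $\nu$ is $(1/u-1/3)$-strongly log-concave, so its Poincaré constant is at most $3u/2$. By Cauchy–Schwarz,
$$\|\nabla^2G\|_{\rm op}\le\frac12,\qquad|\partial_u\nabla G|\le\frac{(\mathbb E_\nu|z-y|^2)^{1/2}}{2u}.$$

Let $X_t$ solve $\dot X_t=v(t,X_t)$ from $X_0=Z$, so that $X_t$ has the law of $I_t$. Integration by parts gives $\mathbb E\nabla g(X)=\mathbb EX=0$. The Poincaré inequality for $\rho$ then gives $\mathbb E|X|^2\le3d/2$ and $\mathbb E|\nabla g(X)|^2\le d/6$. Consequently,
$$\mathbb E|X_t|^2\le\frac{3d}2,\qquad\mathbb E|\dot X_t|^2\le\frac d6,\qquad\mathbb E|X-tI_t|^2=u^2\mathbb E|X|^2+t^2ud\le\frac{3ud}2.$$
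Since $\ddot X_t=-2t\,\partial_u\nabla G+\nabla^2G\,(X_t+t\dot X_t)$, we obtain
$$\int_0^1\|\ddot X_t\|_{L^2}\,dt\le\sqrt{\tfrac{3d}2}\int_0^1\frac{t\,dt}{\sqrt{1-t^2}}+\frac12\Big(\sqrt{\tfrac{3d}2}+\sqrt{\tfrac d6}\Big)\le2.1\sqrt d.$$

The local error of a step is at most $N^{-1}\int|\ddot X_t|\,dt$ over that step. The velocity is $1/2$-Lipschitz, so the steps are injective and together amplify errors by at most $e^{1/2}$. Finally, $2.1e^{1/2}<4$. ∎

### Proof of Proposition 4.2

Let $m=2N+1$ and
$$R(w)=\sqrt w\,\frac{(1+\sqrt w)^m+(1-\sqrt w)^m}{(1+\sqrt w)^m-(1-\sqrt w)^m}.$$
This is a ratio of polynomials of degree $N$ in $w$. Substituting $\sqrt w=i\tan\phi$ locates its zeros and poles:
$$R(w)=m\prod_{k=1}^N\frac{w+z_k}{w+\sigma_k^2},\qquad z_k=\tan^2\frac{(2k-1)\pi}{2m},\qquad\sigma_k=\tan\frac{k\pi}m.$$
For $\rho=\mathcal N(0,\Sigma)$, the step $x\mapsto x+(\sigma_k^2-z_k)s_{\sigma_k}(x)$ is the invertible matrix $(\Sigma+z_kI)(\Sigma+\sigma_k^2I)^{-1}$. With $c_0=m$, the output is $R(\Sigma)Z$.

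Each eigenvalue $w$ of $\Sigma$ lies in $[3/4,3/2]$, so $y=(1-\sqrt w)/(1+\sqrt w)$ satisfies $|y|\le0.102$. Hence
$$|R(w)-\sqrt w|=\sqrt w\,\Big|\frac{2y^m}{1-y^m}\Big|\le90^{-N}.$$
Coupling the output with $\Sigma^{1/2}Z$ proves the claim. ∎

### Proof of Lemma 5.2

The density is even, hence centered. On one block, $g=\log(1+\theta q)$ has Hessian
$$\frac{2\theta A}{1+\theta q}-\frac{4\theta^2Axx^\top A}{(1+\theta q)^2}.$$
Since $Axx^\top A\preceq qA$, this lies between $-2\theta A$ and $2\theta A$. Its norm is therefore at most $6\theta\le1/3$.

For standard Gaussian data, the posterior given the noisy observation $x$ is $\mathcal N(tx,(1-t)I)$. Averaging $1+\theta q$ over this posterior shows that the noised density of $\pi_{\theta,n}$ is proportional to
$$e^{-t|x|^2/2}\big(1+\theta(1-t)\operatorname{tr}A+\theta t^2q(x)\big).$$
Evaluating its logarithmic gradient at $\lambda x$ gives the stated form. ∎

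### Proof of Lemma 5.3

Write $q=q_0+(r_3^2-r_1^2)$, where $q_0$ is $2(r_1^2+r_2^2+r_3^2)$ plus the contribution of the last $n$ coordinates. Under the Gaussian law, $q_0$ is independent of $(U,V)$, which depend only on the direction of the first nine coordinates.

Swapping the first and third components preserves $V$ and changes the signs of $U$ and $r_3^2-r_1^2$. Thus $\mathbb EU(Z)=0$ and $\mathbb E[q(Z)\mid V(Z)]$ is constant. The latter shows that weighting by $1+\theta q$ preserves the law of $V$.

Next, $U=(r_3^2-r_1^2)/(r_3^2+r_1^2)$. Under the Gaussian law, $(1+U)/2$ is $\mathrm{Beta}(3/2,3/2)$ and is independent of $r_1^2+r_3^2$. Hence
$$\mathbb E[q(Z)U(Z)]=\mathbb E(r_1^2+r_3^2)\,\mathbb EU^2=6\cdot\tfrac14,$$
which gives the formula for $\mathbb EU(X)$.

Finally, $(1-V^2)^{-1}=(2+e^J+e^{-J})/4$. Under the Gaussian law, $\mathbb Er_i^2=3$ and $\mathbb Er_i^{-2}=1$. Independence and Jensen's inequality give $\mathbb Ee^{\pm J}\le3$. ∎

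### Proof of Lemma 5.4

Step $k$ adds $h_k=\log\frac{1+\eta_k}{1-\eta_k}$ to $S$. By convexity of $\log\cosh$,
$$J(z)-J(y)=-\sum_k\log(1-\eta_k^2)=2\sum_k\log\cosh\frac{h_k}2\ge2N\log\cosh\frac{S(y)-S(z)}{2N}.\tag{4}$$
Let $w=|U(y)-U(z)|$, so that $w\le\min\{2,|S(y)-S(z)|\}$. Since $\log\cosh x\ge x^2/3$ on $[-1,1]$, the right side of (4) is at least $w^2/(6N)$, a number in $[0,2/3]$.

The function $x\mapsto\tanh(x/2)$ has derivative $(1-\tanh^2(x/2))/2$, and the logarithm of this derivative is $1$-Lipschitz. Since $e^{-2/3}>1/2$, for $0\le H\le2/3$ we have
$$J(z)-J(y)\ge H\quad\Longrightarrow\quad V(z)-V(y)\ge\frac H4\,(1-V(z)^2).\tag{5}$$
Take $H=w^2/(6N)$. ∎

For the next two proofs, let $\bar U,\bar V$ be the averages of $U,V$ over the $L$ blocks. With $X\sim\rho=\rho_{\theta,n}$, put
$$\Delta=\max\big\{|\mathbb E\bar U(\hat X)-\mathbb E\bar U(X)|,\ |\mathbb E\bar V(\hat X)-\mathbb E\bar V(X)|\big\}.$$

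**Lemma A.1.** We have $\Delta\le2\operatorname{TV}(\hat\rho,\rho)$ and $\Delta\le7\,W_2(\hat\rho,\rho)/\sqrt L$.

*Proof.* The first bound holds because $|U|,|V|\le1$. For the second, let $r=\min_ir_i(x)>0$ on one block. We claim that
$$|U(x)-U(y)|\le\frac{4|x-y|}r,\qquad|V(x)-V(y)|\le\frac{4|x-y|}r.$$
This is immediate if $|x-y|\ge r/2$. Otherwise each $\log r_i$ changes by at most $2|x-y|/r$, and $\tanh$ is $1$-Lipschitz.

The weight $1+\theta q$ is nondecreasing in $r_i$, so $\mathbb Er_i(X)^{-2}\le\mathbb Er_i(Z)^{-2}=1$. Hence $\mathbb Er(X)^{-2}\le3$. Summing over blocks under an optimal coupling and applying Cauchy–Schwarz gives $\Delta\le4\sqrt{3L}\,W_2/L$. ∎

### Proof of Theorem 6.1

*Injective steps are coherent.* Fix a block $x$ with $r_1r_2r_3>0$. If the step is not coherent at $x$, then $\kappa+j\zeta(x)=0$ for some real $j\in[1,3]$.

If $\kappa=0$, then $\zeta\equiv0$ and the step is the zero map. If $\kappa\ne0$, then $\zeta(x)\ne0$, and $\kappa+3\zeta(x)$ is zero or has the sign opposite to $\kappa$. Since $\zeta(Rx)\to0$ as $R\to\infty$, there is an $R\ge1$ with $\kappa+3\zeta(Rx)=0$. The point $Rx$ and its reflection in the third component then have the same image. Both cases contradict injectivity.

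By induction, almost surely all radii stay positive and all steps are coherent. Thus Lemma 5.4 applies to every block. Let $K$ be the average of $(1-V(Z)^2)^{-1}$ over the blocks, so that $\mathbb EK\le2$. By Cauchy–Schwarz,
$$\bar V(Z)-\bar V(\hat X)\ge\frac{(\bar U(\hat X)-\bar U(Z))^2}{24NK}\ge0.\tag{6}$$

*Wasserstein distance.* Take expectations in (6) and apply Cauchy–Schwarz again. Lemma 5.3 gives
$$\Delta\ge\frac{(1/25-\Delta)_+^2}{48N},\qquad\text{and hence}\qquad\Delta\ge\frac1{120000\,N}.$$
Lemma A.1 and $L\ge d/18$ prove the $W_2$ bound. They also prove the total variation bound when $L\le10^5$.

*Total variation.* Let $L>10^5$. We may assume $\operatorname{TV}(\hat\rho,\rho)\le1/10$. Put $v_0=\mathbb E\bar V(Z)$. By the inequalities of Chebyshev and Markov, each of the events
$$\bar U(Z)>\tfrac1{100},\qquad\bar U(X)<\tfrac3{100},\qquad K>20,\qquad\sqrt L\,|\bar V(Z)-v_0|>4$$
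has probability at most $1/10$. Replacing $X$ by $\hat X$ in the second event costs at most another $1/10$.

Thus, with probability at least $1/2$, we have $\sqrt L\,|\bar V(Z)-v_0|\le4$ and the left side of (6) is at least $c/N$. Let $\phi$ be $\sqrt L(\bar V-v_0)$ clipped to $[-5,5]$. By (6), $\phi(Z)\ge\phi(\hat X)$ almost surely. By Lemma 5.3 and independence of the blocks, $\phi(X)$ and $\phi(Z)$ have the same law. Therefore
$$10\operatorname{TV}(\hat\rho,\rho)\ge\mathbb E[\phi(Z)-\phi(\hat X)]\ge\tfrac12\min\{1,c\sqrt L/N\}.\qquad∎$$

### Proof of Theorem 6.2

We use $\rho_{\theta,n}$ with $n=\lceil C_1\log N\rceil$ for a large absolute constant $C_1$. The numbers $\kappa_k$ of Lemma 5.2 do not depend on $\theta$. If $c_0\kappa_1\cdots\kappa_N=0$, the output for $\theta=0$ is zero and the theorem holds. Assume that this product is nonzero.

The output blocks are i.i.d., so we consider one of them. The rescaled iterates $y_k=x_k/(c_0\kappa_1\cdots\kappa_k)$ satisfy $y_0=Z$ and
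$$y_k=(I+\xi_kA)y_{k-1},\qquad\xi_k=\frac{\theta B_k}{1+\theta(1-t_k)\operatorname{tr}A+\theta Q_k\,q(y_{k-1})},$$
where $B_k\in\mathbb R$ and $Q_k\ge0$ do not depend on $\theta$. Define
$$w_k(\theta)=\frac{\theta|B_k|}{1+\theta Q_k/4},\qquad w(\theta)=\sum_kw_k(\theta).$$
The function $w$ is continuous and $w(0)=0$. If $w(1/18)\le1/20$, choose $\theta=1/18$. Otherwise choose $\theta<1/18$ with $w(\theta)=1/20$.

*The steps are coherent with high probability.* Let $E=\{q(Z)\ge1/2\}$. The Chernoff bound gives
$$p:=\mathbb P(E^c)\le\mathbb P(\chi_n^2<n/2)\le e^{-n/11}.$$
We claim that on $E$, for all $k$,
$$|\xi_k|\le w_k,\qquad\tfrac12\le q(y_k)/q(Z)\le2.$$
Indeed, the second bound at step $k-1$ gives $q(y_{k-1})\ge1/4$, which gives the first bound at step $k$. The ratio at step $k$ then lies between $\prod_{j\le k}(1-3w_j)^2\ge0.85^2$ and $\prod_{j\le k}(1+3w_j)^2\le e^{0.3}$. This proves the claim by induction. In particular, all steps are coherent on $E$, and $V(\hat X)\le V(Z)$ there.

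*The case $\theta=1/18$.* Apply Lemma 5.4 on $E$, and use $|U|,|V|\le1$ on $E^c$. Lemma 5.3 and Cauchy–Schwarz give
$$\Delta+2p\ge\frac{(1/25-\Delta-2p)_+^2}{48N}.$$
Hence $\Delta+2p\ge c/N$.

*The case $w(\theta)=1/20$.* Let $E'=E\cap\{q(Z)\le40\}$. By Markov's inequality, $\mathbb P(E')\ge1-19/40-p\ge1/2$ for large $C_1$. On $E'$ we have $q(y_{k-1})\le80$, so $|\xi_k|\ge w_k/320$ and
$$|\eta_k|=\frac{|\xi_k|}{1+2\xi_k}\ge\frac{w_k}{352}.$$
By (4) and Cauchy–Schwarz,
$$J(Z)-J(\hat X)\ge\sum_k\eta_k^2\ge H:=\frac1{7040^2N}.$$
Also, $\mathbb E[\mathbf 1_{E'}(1-V(Z)^2)]\ge\mathbb P(E')^2/2\ge1/8$ by Lemma 5.3 and Cauchy–Schwarz. Since $\mathbb EV(X)=\mathbb EV(Z)$, (5) gives $\Delta+2p\ge H/32$.

*Conclusion.* For large $C_1$, both cases give $\Delta\ge c/N$. Since $L\ge cd/\log N$, Lemma A.1 proves the $W_2$ bound.

Each block has total variation error at least $\Delta/2$. The remaining claim follows from the tensorization inequality of Kontorovich (2025), which gives
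$$\operatorname{TV}(P^{\otimes L},Q^{\otimes L})\ge c\min\{1,\sqrt L\operatorname{TV}(P,Q)\}$$
for all probability measures $P,Q$. ∎

### Proof of Theorem 7.1

Put
$$\delta=C_2\sqrt{\log(d/\varepsilon)/d},\qquad\mu=\frac1{2400N},$$
where $C_2$ is a large absolute constant. If no $N$ is admissible, take $\hat s=s$. Otherwise, choosing the constant in the theorem small ensures $\delta\le\mu/100$.

*The instance.* Split $x\in\mathbb R^d$ into three components $x^{(i)}$ of dimension $d/3$. Let $\rho=\mathcal N(0,\Sigma)$ have variance $1+\omega_i$ on component $i$, where $\omega=(-1/4,0,1/4)$. With $t=1/(1+\sigma^2)$,
$$s_\sigma(x)^{(i)}=-tx^{(i)}+\frac{t^2\omega_i}{1+t\omega_i}\,x^{(i)}.$$
Let $p_i(x)=|x^{(i)}|^2/|x|^2$ and $p_i^\sigma=(1+t\omega_i)/3$. Define
$$\Gamma_\sigma=\{x\ne0:\max_i|p_i(x)-p_i^\sigma|\le\delta\},\qquad
\hat s_\sigma(x)=\begin{cases}s_\sigma(x),&x\in\Gamma_\sigma,\\-tx,&x\notin\Gamma_\sigma.\end{cases}$$

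Suppose the three squared norms of $X+\sigma Z$ are within a factor $1\pm\delta/4$ of their means. Then each $p_i$ is within $\delta/2$ of $p_i^\sigma$. By chi-square concentration, this fails with probability at most $6e^{-d\delta^2/384}\le(\varepsilon/d)^4$.

We also have $|\hat s_\sigma(x)-s_\sigma(x)|\le t^2|x|/3$ and $\mathbb E|X+\sigma Z|^4\le5d^2/t^2$. Cauchy–Schwarz now gives the required accuracy.

*The potential.* Let $M$ be diagonal with entries $(M_1,M_2,M_3)=(1+\mu,-2,1-\mu)$ on the three components. Set
$$\Phi(x)=\frac{x^\top Mx}{|x|^2}=\sum_iM_ip_i(x),\qquad\Phi(0)=0,\qquad\Phi_-=\max\{-\Phi,0\}.$$
On $\Gamma_0$ we have $\Phi\le-\mu/6+4\delta\le-\mu/8$. Hence
$$\mathbb P\big(\Phi(X)\le-\mu/8,\ |X|\ge\sqrt d/2\big)\ge9/10.\tag{7}$$

*The drift part of a step.* We claim that $x'=ax+b\hat s_\sigma(\lambda x)$ always satisfies
$$\Phi_-(x')\le\Phi_-(x)+100\mu^2.\tag{8}$$
If $\lambda x\notin\Gamma_\sigma$, then $x'$ is a multiple of $x$ and (8) holds.

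Otherwise $x\in\Gamma_\sigma$, and component $i$ is multiplied by $\kappa+b\lambda t^2\omega_i/(1+t\omega_i)$, where $\kappa=a-b\lambda t$. If $\kappa=0$, the middle component vanishes and $\Phi(x')\ge0$. If $\kappa\neq0$, put $\eta=b\lambda t^2/\kappa$ and $z_i=\eta\omega_i/(1+t\omega_i)$. Then
$$\Phi(x')=\frac{\sum_iM_ip_i(1+z_i)^2}{\sum_ip_i(1+z_i)^2}.$$
Here $z_2=0$. For $i=1,3$ we have $|\eta|/5\le|z_i|\le|\eta|/3$ and $p_i\ge1/5$. Moreover,
$$\sum_ip_i^\sigma z_i=0,\qquad\sum_iM_ip_i^\sigma z_i=-\mu\eta/6.$$

Expand the squares. In both the numerator and the denominator, the linear terms have total magnitude at most $(\mu/3+4\delta/3)|\eta|\le\mu|\eta|$. The quadratic terms sum to at least $\eta^2/64$. Since $\eta^2/64-\mu|\eta|\ge-16\mu^2$,
$$\Phi_-(x')\le\frac{\Phi_-(x)+16\mu^2}{1-16\mu^2}.$$
This implies (8), because $\Phi_-\le2$.

*The noise part of a step.* The matrix $M$ is traceless, so $\Phi$ is a spherical harmonic of degree two. On the unit sphere, $\Delta_{\mathbb S}\Phi=-2d\Phi$ and $|\nabla_{\mathbb S}\Phi|\le4$. For $\Lambda>0$, let $f=e^{-\Lambda\Phi}$ and $F=e^{8\Lambda^2/d}$. Then
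$$\Delta_{\mathbb S}f\le f\,(2d\Lambda\Phi+16\Lambda^2)=2d\,f\log(F/f)\le2d\,(F-f).$$
By Grönwall's inequality, the spherical heat semigroup satisfies $P_\tau f\le F+e^{-2d\tau}f$. Letting $\tau\to\infty$ shows that the uniform average of $f$ is at most $F$.

For $x\ne0$, the skew-product decomposition of Brownian motion represents the direction of $x+c_kZ_k$ as spherical Brownian motion from $x/|x|$ at an independent time. For $x=0$ and $c_k\ne0$, the direction is uniform. Thus $\psi=e^{\Lambda\Phi_-}=\max\{1,f\}$ satisfies, for every fixed $x$ and $c_k$,
$$\mathbb E\psi(x+c_kZ_k)\le\psi(x)+2F.\tag{9}$$
Likewise, $\mathbb E\psi(x_0)\le2F$.

*Conclusion.* Apply (8) and (9) conditionally on the past at each step. Since $100N\mu^2=\mu/24$,
$$\mathbb E\psi(\hat X)\le2(N+1)F\,e^{\Lambda\mu/24}.$$
Markov's inequality with $\Lambda=\mu d/384$ gives
$$\mathbb P\big(\Phi(\hat X)\le-\mu/12\big)\le2(N+1)e^{-\mu^2d/18432}\le1/10,$$
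where we used $\mu\ge100\delta$, $N\le d$ and the choice of $C_2$. Together with (7), this proves the total variation bound.

Under any coupling, with probability at least $4/5$ we have both $|X|\ge\sqrt d/2$ and $|\Phi(X)-\Phi(\hat X)|\ge\mu/24$. Since $|\Phi(x)-\Phi(y)|\le8|x-y|/|x|$, this event implies $|X-\hat X|\ge\mu\sqrt d/384$. The $W_2$ bound follows. ∎

To see that memory defeats this instance, take two distinct noise levels with $t_1,t_2\le\delta$. With probability at least $1-(\varepsilon/d)^4$, the vector $Z$ lies in both sets $\Gamma_{\sigma_j}$. The two evaluations at $Z$ then return $-(\Sigma+\sigma_j^2I)^{-1}Z$. Because $\Sigma$ has three distinct eigenvalues, a fixed linear combination of these two vectors and $Z$ equals $\Sigma^{1/2}Z$.

### Proof of Proposition 8.1

On each block, the velocity (3) is
$$v(t,x)=\frac{2\theta tAx}{1+\theta(1-t^2)\operatorname{tr}A+\theta t^2q(x)}.$$
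It is bounded and Lipschitz in $x$. All its derivatives on $[0,1]\times\mathbb R^9$ grow at most polynomially. By (2), evaluating it takes at most one score evaluation.

Consider the system $\dot y=v(t,z)$, $\dot z=v(t,y)$ with $y_0=z_0=Z$. Its solution is $y_t=z_t=X_t$. Let $\Psi_h$ advance time by $h$ through the updates
$$y\leftarrow y+\tfrac h2v(t,z),\qquad z\leftarrow z+h\,v(t+\tfrac h2,y),\qquad y\leftarrow y+\tfrac h2v(t+h,z).$$
This method is consistent and symmetric, so it has order two.

We use the following theorem (Suzuki, 1990; Hairer et al., 2006, Section II.4). If $\Psi_h$ is symmetric of order $2j$ and $w=(4-4^{1/(2j+1)})^{-1}$, then
$$\Psi_{wh}\circ\Psi_{wh}\circ\Psi_{(1-4w)h}\circ\Psi_{wh}\circ\Psi_{wh}$$
is symmetric of order $2j+2$. Since $1/3<w<1/2$, all intermediate times stay in $[t,t+h]$.

Iterating gives a two-vector method of order at least $p$, whose number of evaluations per step depends only on $p$. Because $v$ is bounded, all stages in a block stay within $C_p$ of its initial value. Taylor's theorem therefore bounds the local error on that block by $C_p(1+|Z|)^{C_p}h^{p+1}$, where $Z$ now denotes the block's initial value.

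Each step is $(1+C_ph)$-Lipschitz, so the final $L^2$ error per block is at most $C_pN^{-p}$. Summing the squared errors over the blocks proves the claim. ∎
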